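# Short Proofs for Term Partitions and Minimal Generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a clause be a sequence of literals, and call one clause more general than another if a substitution turns the first into the second. Nienhuys-Cheng showed that the generalizations of a clause $C$, up to variable names, form a poset isomorphic to the poset of term partitions on $C$. She also described minimal generalizations, chains and suprema in this poset. We give short, self-contained proofs of these results. The isomorphism comes from writing down one substitution. Minimal generalizations and chains come from two moves on partitions and a weight which both moves decrease.

## 1 Introduction

Consider $C=P(f(g(x,a)),g(x,a),x)$ and its generalization $A=P(f(u),u,v)$. The variable $u$ occupies the positions $B=\{\langle1,1\rangle,\langle2\rangle\}$, and $v$ occupies $B'=\{\langle3\rangle\}$. These two sets form a *term partition* on $C$. The substitution $\{u/g(x,a),\,v/x\}$ from $A$ to $C$ is also visible in the positions: $x$ occurs in $C$ one step below each member of $B$, and at the member of $B'$.

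The main theorem of Nienhuys-Cheng [1], which builds on work with Flach [2], says that the term partitions on $C$ form a poset isomorphic to the poset of generalizations of $C$. The same article shows how to move through this poset using only the term occurrences of $C$. Its argument develops consistent term mappings, their maximal extensions, and a criterion for two such mappings to induce the same clause. It then treats three kinds of minimal generalization separately and builds chains in three phases. We replace these constructions by three observations.

- One partition is higher than another exactly when the blocks of the second are unions of translates of blocks of the first. The required substitution can be read off from these translates.
- Going downwards, two moves suffice: merging two blocks, and expanding a block into its arguments.
- If we add up the sizes of the terms in a partition, counting one term per block, then every expansion lowers the total by exactly one. So nothing can lie strictly inside an expansion.

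Theorem 1 below is the isomorphism (Theorems 4 and 5 of [1]). The remaining results recover its structural consequences (Theorems 6–11 and Corollary 3 of [1]), and Section 5 adds the exact length of a longest chain. No result from the literature is used in the proofs.

The detailed proofs of [1] are deferred to a report which we have not consulted, so our comparison is with the argument as [1] presents it. The classical work on atoms [3], [4], [5] is discussed in Sections 4.2 and 4.3.

## 2 Positions and substitutions

As in [1], a *clause* is a disjunction $L_1\vee\dots\vee L_n$ in which the order and repetition of literals matter. We regard constants as function symbols with no arguments. The *size* $|t|$ of a term $t$ is its number of occurrences of variables and function symbols.

### 2.1 Positions

We view a clause as a tree. A *position* is the sequence of branch numbers leading from the root to a node. Concatenation is written $pr$, and $p$ is a *prefix* of $pr$, a *proper* one if $r$ is not empty. A set of positions is *prefix-free* if no member is a proper prefix of another. Terms at a prefix-free set of positions can be replaced independently.

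For a set $B$ of positions and a possibly empty sequence $r$, the set
$$Br=\{pr \mid p\in B\}$$
is called a *translate* of $B$.

### 2.2 Generalizations

We write $A\ge A'$ if $A\theta=A'$ for some substitution $\theta$. A *generalization* of $C$ is a clause $A\ge C$, where $C$ itself is allowed. Clauses which differ only in the names of their variables are identified. From now on $C$ is fixed.

## 3 Term partitions and their order

The two definitions in this section are those of [1], written in terms of positions.

**Definition.** A *term partition* on $C$ is a set $\Pi$ of disjoint non-empty sets of positions of terms in $C$. Its members are called *blocks*, and their union is $\operatorname{dom}\Pi$. We require:

- (P1) $\operatorname{dom}\Pi$ is prefix-free.
- (P2) Every position of a variable in $C$ has a prefix in $\operatorname{dom}\Pi$.
- (P3) All positions in a block $B$ carry the same term, denoted by $t_B$.

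The *induced clause* $C(\Pi)$ is obtained from $C$ by writing a new variable $x_B$ at all positions of $B$, for each $B\in\Pi$. The *trivial partition* has as blocks the position sets of the variables of $C$.

**Definition.** For term partitions $\Pi$ and $\Omega$ on $C$, we write $\Pi\ge\Omega$ if:

1) Every position in $\operatorname{dom}\Omega$ has a prefix in $\operatorname{dom}\Pi$.
2) If $p\in B\in\Pi$ and $pr\in D\in\Omega$, then $Br\subseteq D$.

We write $\Pi>\Omega$ if, in addition, $\Pi\ne\Omega$. The following reformulation is close to Theorem 3 of [1].

**Lemma 1.** $\Pi\ge\Omega$ iff every block of $\Omega$ is a union of translates of blocks of $\Pi$. The relation $\ge$ is a partial order.

*Proof.* Conditions 1) and 2) put each $q\in D\in\Omega$ in a translate $Br\subseteq D$. Conversely, suppose that the blocks of $\Omega$ are unions of translates. Then 1) is clear. If $p\in B$ and $pr\in D$, then $pr$ lies in some translate $B'r'\subseteq D$. By (P1), $p$ is the only prefix of $pr$ in $\operatorname{dom}\Pi$. Hence $B'=B$ and $r'=r$, which gives 2).

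Reflexivity and transitivity follow from this description. If $\Pi\ge\Omega\ge\Pi$, then 1) and (P1) force the domains to be equal. Condition 2) with $r$ empty then shows that each partition refines the other. ∎

**Theorem 1.** The map $\Pi\mapsto C(\Pi)$ is a bijection from the term partitions on $C$ to the generalizations of $C$, up to variable names. Moreover, $\Pi\ge\Omega$ iff $C(\Pi)\ge C(\Omega)$.

*Proof.* Substituting $t_B$ for each $x_B$ turns $C(\Pi)$ into $C$. By (P2), the blocks of $\Pi$ are exactly the position sets of the variables of $C(\Pi)$, so the map is injective.

Now let $A\sigma=C$, and take the position sets of the variables of $A$ as blocks. These positions are leaves of $A$, which gives (P1). The clause $C$ arises by putting $x\sigma$ at the positions of each variable $x$. This gives (P2) and (P3), and shows that the induced clause is $A$. So the map is surjective.

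Suppose $C(\Pi)\theta=C(\Omega)$, and let $D\in\Omega$. The positions of $x_D$ in $C(\Pi)\theta$ are those in the translates $Br$, where $B\in\Pi$ and $r$ is a position of $x_D$ in $x_B\theta$. Thus $D$ is a union of translates, and $\Pi\ge\Omega$.

Suppose $\Pi\ge\Omega$. For each $B\in\Pi$ define
$$x_B\theta=\text{the term }t_B\text{ with }x_D\text{ written at }r\text{ whenever }Br\subseteq D\in\Omega .$$
To see that this is well defined, fix $p\in B$. For each such $r$ we have $pr\in\operatorname{dom}\Omega$. So $r$ is a position of $t_B$, it determines $D$, and these $r$ form a prefix-free set.

Since $C$ is $C(\Pi)$ with $t_B$ in place of each $x_B$, the clause $C(\Pi)\theta$ is $C$ with $x_D$ written on all translates $Br\subseteq D$, for each $D\in\Omega$. By Lemma 1 these translates fill $D$. Hence $C(\Pi)\theta=C(\Omega)$. ∎

## 4 The structure of the poset

### 4.1 Partitions on an induced clause

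**Corollary 1.** Let $\Omega$ be a term partition on $C$. The term partitions on $C(\Omega)$ are order-isomorphic to the term partitions $\Pi\ge\Omega$ on $C$, and corresponding partitions induce the same clause.

*Proof.* Apply Theorem 1 to $C(\Omega)$ and to $C$. It identifies both posets with the generalizations of $C(\Omega)$. ∎

### 4.2 Minimal generalizations and chains

**Definition.** $\Pi$ is *least higher* than $\Omega$ if $\Pi>\Omega$ and no $\Sigma$ satisfies $\Pi>\Sigma>\Omega$. By Theorem 1, this says that $C(\Pi)$ is a *minimal generalization* of $C(\Omega)$.

For atoms, Reynolds [3] connects an atom to an instance by elementary substitutions, which identify two variables or replace a variable by a function symbol applied to new variables. Chapter 13 of Nienhuys-Cheng and de Wolf [5] gives a textbook account of the resulting covers and chains. Our two moves are these substitutions expressed in positions, and Lemma 2 is the corresponding factorization step.

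The difference lies in the measure. Reynolds' size is the number of symbol occurrences minus the number of distinct variables. It can jump by more than one in an elementary step, so it does not by itself show that the step is minimal. We measure instead the part of $C$ which a generalization omits. Sums of term sizes are familiar as termination measures in matching and unification. Here such a sum also proves minimality.

**Definition.** A *move* $\Pi\to\Pi'$ is one of the following operations.

- *Merge:* replace two distinct blocks $B,B'$ with $t_B=t_{B'}$ by $B\cup B'$.
- *Expansion:* replace a block $B$ with $t_B=f(t_1,\dots,t_k)$, $k\ge0$, by the blocks $B\langle1\rangle,\dots,B\langle k\rangle$. For a constant, this just deletes $B$.

The *weight* of $\Pi$ is
$$w(\Pi)=\sum_{B\in\Pi}|t_B| .$$

Both moves preserve (P1)–(P3), and $\Pi>\Pi'$ by Lemma 1. A merge lowers the weight by $|t_B|\ge1$. An expansion lowers it by exactly $1$, because $|f(t_1,\dots,t_k)|=1+|t_1|+\dots+|t_k|$.

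**Lemma 2.** If $\Pi>\Omega$, there is a move $\Pi\to\Pi'$ with $\Pi'\ge\Omega$.

*Proof.* We use the description of $\ge$ in Lemma 1.

Suppose some $p\in B\in\Pi$ is outside $\operatorname{dom}\Omega$. No proper prefix of $p$ lies in $\operatorname{dom}\Omega$ either, by 1) and (P1) for $\Pi$. So (P2) for $\Omega$ shows that $t_B$ is not a variable. Every translate $Br\subseteq\operatorname{dom}\Omega$ has $r$ non-empty, and is therefore a translate of some $B\langle i\rangle$. Thus we can expand $B$.

Otherwise $\operatorname{dom}\Pi\subseteq\operatorname{dom}\Omega$. By (P1) for $\Omega$, every translate $Br\subseteq\operatorname{dom}\Omega$ then has $r$ empty. So $\Omega$ arises by uniting blocks of $\Pi$. Since $\Omega\ne\Pi$, some block of $\Omega$ contains two blocks of $\Pi$. They carry the same term, and we can merge them. ∎

**Theorem 2.** Let $\Pi$ and $\Omega$ be term partitions on $C$.

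(i) If $\Pi\ge\Omega$, then a sequence of at most $w(\Pi)-w(\Omega)$ moves leads from $\Pi$ to $\Omega$.

(ii) $\Pi$ is least higher than $\Omega$ iff $\Pi\to\Omega$.

*Proof.* (i) Apply Lemma 2 repeatedly. The weight is a non-negative integer and falls at each move.

(ii) If $\Pi$ is least higher than $\Omega$, the partition $\Pi'$ of Lemma 2 must be $\Omega$.

Conversely, let $\Pi\to\Omega$ and suppose $\Pi>\Sigma>\Omega$. By (i), a sequence of at least two moves leads from $\Pi$ to $\Omega$. If $\Pi\to\Omega$ is an expansion, this contradicts $w(\Pi)-w(\Omega)=1$.

If it is a merge, then $\operatorname{dom}\Pi=\operatorname{dom}\Omega$. The first expansion in the sequence would leave some position of this domain without a prefix in the new domain, contrary to 1). So the sequence consists of merges, and it lowers the number of blocks by at least two. But $\Omega$ has only one block fewer than $\Pi$. ∎

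Reading the moves backwards gives the three kinds of least higher partition in [1].

**Corollary 2.** The partitions least higher than $\Omega$ are exactly those obtained in one of the following ways.

(a) Add as a block a non-empty set of positions of one constant, none of which has a prefix in $\operatorname{dom}\Omega$.

(b) Split a block into two non-empty blocks.

(c) Replace blocks $B\langle1\rangle,\dots,B\langle k\rangle$ by $B$, where $B$ is a set of positions of one term with exactly $k\ge1$ arguments.

If $\Pi>\Omega$, there is a finite chain $\Omega=\Omega_0<\Omega_1<\dots<\Omega_n=\Pi$ in which every step has one of these forms.

*Proof.* The three operations undo, respectively, an expansion with $k=0$, a merge, and an expansion with $k\ge1$. By Theorem 2 it remains to check that they always produce term partitions. Only (P1) in (a) and (c) needs comment.

In (a), the new positions are leaves with no prefix in $\operatorname{dom}\Omega$. In (c), the set $B$ is prefix-free because its members carry the same term. If $p\in B$, all the positions $p\langle i\rangle$ lie in the prefix-free set $\operatorname{dom}\Omega$. So they are the only members of $\operatorname{dom}\Omega$ which are prefixes or extensions of $p$, and they are removed. ∎

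Theorems 7–9 of [1] are the case where $\Omega$ is trivial. Lemma 2 finds the chain from the positions of $C$ alone, without forming any intermediate clause.

**Example.** For $C$, $B$ and $B'$ as in the introduction, we can expand $B$, expand $B\langle2\rangle$, and then merge.

| Partition | Induced clause | Weight | Reynolds' size |
|---|---|---|---|
| $\{B,\ B'\}$ | $P(f(u),u,v)$ | 4 | 3 |
| $\{B\langle1\rangle,\ B\langle2\rangle,\ B'\}$ | $P(f(g(y,z)),g(y,z),v)$ | 3 | 6 |
| $\{B\langle1\rangle,\ B'\}$ | $P(f(g(y,a)),g(y,a),v)$ | 2 | 7 |
| $\{B\langle1\rangle\cup B'\}$ | $C$ | 1 | 8 |

### 4.3 Suprema

The construction below is that of [1], and it corresponds to the least generalization of Plotkin [4] and Reynolds [3]. We state it with an equivalence of the kind introduced by Nerode [6].

Let $\Omega_1,\Omega_2$ be term partitions on $C$. Put $U=\operatorname{dom}\Omega_1\cup\operatorname{dom}\Omega_2$, and let $V$ consist of the members of $U$ with no proper prefix in $U$. For positions $p,p'$, write $p\equiv p'$ if
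$$pr\in D\iff p'r\in D\qquad\text{for all sequences }r\text{ and all }D\in\Omega_1\cup\Omega_2 .$$

**Theorem 3.** The classes of $\equiv$ on $V$ form a term partition $\Pi$, which is the supremum of $\Omega_1$ and $\Omega_2$.

*Proof.* The set $V$ is prefix-free, and every member of $U$ has a prefix in $V$. This gives (P1) and (P2). Equivalent members of $V$ share a block of $\Omega_1$ or $\Omega_2$, which gives (P3). Conditions 1) and 2) for $\Pi\ge\Omega_i$ hold by the definitions of $V$ and $\equiv$.

Let $\Sigma\ge\Omega_1,\Omega_2$, and let $p\in E\in\Pi$. By 1), $p=qr$ with $q\in B\in\Sigma$. By Lemma 1, it suffices to show that $Br\subseteq E$.

Take $q'\in B$. Condition 2) gives $q'\equiv q$, so $q'r\equiv p$ and $q'r\in U$. By 1) and (P1) for $\Sigma$, any prefix of $q'r$ in $U$ has the form $q's$ with $s$ a prefix of $r$. Then $qs\in U$ is a prefix of $p\in V$, so $s=r$. Hence $q'r\in V$, and therefore $q'r\in E$. ∎

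## 5 Application

In [1] and [2], the absorption operator of Muggleton and Buntine [7] is carried out by searching the term partitions on a fixed clause. Corollary 2 lists the smallest upward steps in such a search, and Theorem 3 combines two candidates. The weight also tells us how many steps the search can take to reach a given candidate.

**Corollary 3.** Let $C$ have $m$ distinct variables, and let $\Pi$ be a term partition on $C$. A longest chain from the trivial partition up to $\Pi$ has exactly $w(\Pi)-m$ steps.

*Proof.* The trivial partition has weight $m$, and the weight increases strictly along a chain by Theorem 2(i). This gives the upper bound.

Starting from $\Pi$, expand as long as possible, and then merge as long as possible. After the expansions every block carries a variable, so each of these moves lowers the weight by exactly one. At the end, distinct blocks carry distinct variables, and by (P2) the blocks contain all variable positions. So we have reached the trivial partition in $w(\Pi)-m$ moves. ∎

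Shorter chains of minimal steps can exist. For $C=P(f(x),f(x))$ and the generalization $P(u,v)$, the longest chain has $4-1=3$ steps, whereas the chain through $P(u,u)$ has two.

## References

1. S.-H. Nienhuys-Cheng. Term Partitions and Minimal Generalizations of Clauses. 1991. Proofs are deferred to the report of the same title, Erasmus University Rotterdam, January 1991.
2. S.-H. Nienhuys-Cheng and P. A. Flach. Consistent Term Mappings, Term Partitions, and Inverse Resolution. *Proceedings of EWSL-91*, Springer, 1991.
3. J. C. Reynolds. Transformational Systems and the Algebraic Structure of Atomic Formulas. *Machine Intelligence 5*, Edinburgh University Press, 1970.
4. G. D. Plotkin. A Note on Inductive Generalization. *Machine Intelligence 5*, Edinburgh University Press, 1970.
5. S.-H. Nienhuys-Cheng and R. de Wolf. *Foundations of Inductive Logic Programming*. Lecture Notes in Artificial Intelligence 1228, Springer, 1997.
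6. A. Nerode. Linear Automaton Transformations. *Proceedings of the American Mathematical Society* 9, pp. 541–544, 1958.
7. S. Muggleton and W. Buntine. Machine Invention of First-order Predicates by Inverting Resolution. *Proceedings of the 5th International Conference on Machine Learning*, Morgan Kaufmann, pp. 339–351, 1988.
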